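\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ddt}{\tfrac{{\rm d}}{{\rm d}t}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\jb}{\langle j\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
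\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On dissipative Hamiltonian representations of stable behaviors and delay DAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider closed shift-invariant spaces of smooth functions on the half-line with values in $\R^n$ or $\C^n$. All trajectories of such a behavior are bounded if and only if it has a quadratic Lyapunov function which lies between the squared $L^2$ norm and a multiple of a squared Sobolev norm of a finite history. This function makes the behavior a dissipative Hamiltonian (dH) system on its system space, with weakly defined coefficients $J$ and $R$. A theorem of Gernandt and Haller on differential-algebraic equations (DAEs) is thereby extended to delay DAEs of any index and to convolution equations, without assumptions on decay or on the spectrum. If the history determines the future continuously in $L^2$, which we prove for all stable square DAEs with finitely many point delays, then there is a Hamiltonian which is minimal up to a constant. As a consequence, a bounded Hilbert space semigroup is similar to a contraction semigroup if it is exactly observable in finite time through a finite-dimensional admissible output.
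\end{abstract}

\section{Introduction}

We study linear time-invariant systems in finitely many variables. The main example is the delay differential-algebraic equation (delay DAE)
\begin{align}
\label{ddae}
\ddt\sum_{i=0}^r E_ix(t-\tau_i)=\sum_{i=0}^rA_ix(t-\tau_i),\qquad t\geq h,
\end{align}
with arbitrary $E_i,A_i\in\R^{n\times n}$ and delays $\tau_i\in[0,h]$. A system is called \emph{stable} if each of its smooth solutions is bounded on $[0,\infty)$. We ask whether stability is always due to a quadratic energy, so that the system can be brought into the \emph{dissipative Hamiltonian} (dH) form
\begin{align}
\label{dH}
\dot\xi(t)=(J-R)Q\xi(t),\qquad J=-J^*,\quad R\geq0,\quad Q=Q^*>0.
\end{align}

For DAEs $\ddt Ex=Ax$ the answer is positive. Gernandt and Haller \cite[Prop.~3.2, Prop.~3.4]{GH21} proved that stability is equivalent to a Lyapunov inequality on the system space and derived a dH form on that space. Pencils which have a dH form on the whole space were later characterized in \cite{MMW22,MS23}. These results rest on canonical forms of matrix pencils.

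With delays the state is a function, and infinitely many eigenvalues may lie on the imaginary axis or approach it. Port-Hamiltonian delay systems were introduced in \cite{BHU22}, where neutral equations and delay DAEs are named as future work; see also \cite{AFJS26}. Quadratic Lyapunov functionals for exponentially stable delay equations are constructed in \cite{Kha13}, and Lyapunov functions for pseudorational behaviors are studied in \cite{YW09}. For generators of Hilbert space semigroups, Mehrmann and Reis \cite[Thm.~3.1, Cor.~3.5]{MR26} recently reduced the existence of a dH form to a Lyapunov inequality and solved this inequality under exponential stability. Mere boundedness is a different matter, since a bounded semigroup need not be contractive in any equivalent Hilbert norm \cite{Pac69}. The result closest to ours is due to Rabah, Sklyar and Rezounenko \cite{RSR05}. For a class of neutral equations with one delay in the neutral term, and under spectral assumptions on that term, they obtain such a norm from a Riesz basis of finite-dimensional invariant subspaces.

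Our first goal is to show that the theorem of Gernandt and Haller does not depend on the form of the equation at all. We prove that \emph{every} stable closed shift-invariant subspace of $C^\infty([0,\infty),\R^n)$ has a quadratic Lyapunov function $\Hc$ with
\[
\|x\|_{L^2(0,\ell)}^2\leq\Hc[x]\leq C\|x\|_{H^k(0,\ell)}^2
\]
for some $\ell$, $k$ and $C$, see Theorem~\ref{thm:main}. This gives the form \eqref{dH} for the histories of length $\ell$, with $J$ and $R$ defined weakly. The result covers \eqref{ddae} with any index and incommensurate delays, as well as overdetermined systems and distributed delays.

Our second goal is to find the best Hamiltonian. Suppose that the history determines the future continuously in $L^2$, which holds for every stable equation \eqref{ddae} if $\ell>nh$. Then Theorem~\ref{thm:least} provides one $\Hc$ which, up to a constant, lies below every continuous quadratic Lyapunov function that dominates the squared $L^2$ norm. It requires exactly as many derivatives as the stability estimate does. To our knowledge both theorems are new, already for \eqref{ddae}.

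The idea of building an energy blockwise is taken from \cite{RSR05}. The grouping of exponentials goes back to the theory of mean-periodic functions \cite{Sch47,Ehr60}, and uniform Lyapunov matrices for the blocks go back to Kreiss \cite{Kre59}. The additional step here is that the stability estimate itself produces a characteristic function, which is large enough on suitable contours to separate the spectrum into groups of at most logarithmic size.

Section~\ref{sec:pre} fixes the notation and contains a finite-dimensional lemma. In Section~\ref{sec:dec} we decompose a behavior into finite-dimensional blocks and a decaying remainder. The two theorems and the dH form are proved in Section~\ref{sec:main}. Section~\ref{sec:app} treats delay DAEs and observable semigroups.

\section{Preliminaries}
\label{sec:pre}

Let $\K\in\{\R,\C\}$. We equip $C^\infty\coloneqq C^\infty([0,\infty),\K^n)$ with the Fr\'echet topology of locally uniform convergence of all derivatives, and we write $Dx=x'$ and $(S_tx)(\theta)=x(t+\theta)$. Following the point of view of \cite{PW98}, a \emph{behavior} is a closed subspace $\Bf\subseteq C^\infty$ with $S_t\Bf\subseteq\Bf$ for all $t\geq0$. Difference quotients converge in $C^\infty$, so $D\Bf\subseteq\Bf$. The smooth solutions of any family of homogeneous convolution equations with compactly supported distributions as kernels form a behavior. We call $\Bf$ \emph{stable} if all its elements are bounded.

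Given a \emph{window length} $\ell>0$ and $k\in\N_0$, put
\[
\|x\|_k^2\coloneqq\sum_{i=0}^k\int_0^\ell|x^{(i)}(t)|^2\dd t .
\]
We say that $\Bf$ has \emph{finite memory} with constant $\mu\geq1$ for this window if $\|S_\ell x\|_0\leq\mu\|x\|_0$ for all $x\in\Bf$. Iterating this and applying it to derivatives gives
\begin{align}
\label{memory}
\|S_tx\|_k\leq\sqrt2\,\mu^{1+t/\ell}\|x\|_k,\qquad x\in\Bf,\ t\geq0,\ k\in\N_0.
\end{align}

A \emph{form} $\Gc$ is Hermitian and sesquilinear, or symmetric and bilinear if $\K=\R$, and $\Gc[x]\coloneqq\Gc(x,x)$. If $\K=\R$, stability and finite memory carry over to $\Bf+i\Bf$, and forms extend by $\Gc[x+iy]=\Gc[x]+\Gc[y]$. Conversely, the real part of a form on $\Bf+i\Bf$ is a form on $\Bf$. Hence we may take $\K=\C$ in all proofs.

We write $\hat x$ for the Laplace transform, $e_s(t)\coloneqq e^{st}$, $s_\pm\coloneqq\max\{\pm\re s,0\}$ and $\jb\coloneqq1+|j|$. Two classical facts are needed.
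\begin{itemize}
\item[(F1)] (Jensen, Cartan; \cite[Lectures 2 and 11]{Lev96}.) Let $f$ be entire, $f(z)\neq0$, and $|f(s)|\leq e^a|f(z)|$ for $|s-z|\leq2er$. Then $f$ has at most $a$ zeros in $|s-z|\leq r$. For $\eta\in(0,1)$ one has $|f(s)|\geq e^{-c(\eta)a}|f(z)|$ in this disc, outside a family of discs whose radii sum to at most $\eta r$. Here $c(\eta)$ depends only on $\eta$.
\item[(F2)] (Paley--Wiener--Schwartz; \cite[Thm.~7.3.1]{Hor90}.) An entire function bounded by a multiple of $e^{Ls_-}$ is the Laplace transform of a distribution supported in $[0,L]$.
\end{itemize}

The next lemma is a version of the Kreiss matrix theorem \cite{Kre59} with a polynomial constant. The bound \eqref{LZ} in its proof is due, in a sharper form, to Li and Zhou \cite[Thm.~2.4]{LZ27}. We include a continuous-time version of their argument, which uses an estimate of Boyd and Doyle \cite{BD87}.

\begin{lem}
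\label{lem:finite}
Let $T$ be a continuous semigroup of contractions on a complex normed space $(V,|\cdot|)$ of dimension $m<\infty$. Then there is a form $h$ on $V$ with
\[
|v|^2\leq h[v]\leq4m^6|v|^2,\qquad h[T(t)v]\leq h[v],\qquad v\in V,\ t\geq0.
\]
\end{lem}
\begin{proof}
We first show that for a Hurwitz matrix $B\in\C^{m\times m}$ with $\|e^{tB}\|\leq M$ for $t\geq0$ there is a Hermitian $P$ with
\begin{align}
\label{LZ}
I\leq P\leq(2mM)^2I,\qquad B^*P+PB\leq0.
\end{align}
The problem of minimizing $\gamma$ subject to $I\leq P\leq\gamma I$ and $B^*P+PB\leq0$ is strictly feasible, and its minimum is attained. By semidefinite duality it suffices to prove $\tr X\leq(2mM)^2\tr Y$ whenever
\[
X,Y,\Sigma\geq0,\qquad B\Sigma+\Sigma B^*=X-Y.
\]
We may assume $\Sigma>0$, after adding $\varepsilon\int_0^\infty e^{tB}e^{tB^*}\dd t$ to $\Sigma$ and $\varepsilon I$ to $Y$. Put $Z=\Sigma^{1/2}$, $F_1=Z^{-1}X^{1/2}$, $F_2=Z^{-1}Y^{1/2}$ and $N=-Z^{-1}BZ-F_2F_2^*$. Then
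\[
N+N^*=-F_1F_1^*-F_2F_2^*,\qquad BZ+ZN=-Y^{1/2}F_2^*.
\]
Hence $e^{tN}$ is contractive and $Z=\int_0^\infty e^{tB}Y^{1/2}F_2^*e^{tN}\dd t$, so that
\[
X^{1/2}=ZF_1=2\int_0^\infty e^{2tB}Y^{1/2}(F_2^*e^{tN})(e^{tN}F_1)\dd t .
\]
In the Frobenius norm, both $\|F_2^*e^{tN}\|_F^2$ and $\|e^{tN}F_1\|_F^2$ are at most $-\ddt\|e^{tN}\|_F^2$, whose integral is at most $m$. The Cauchy--Schwarz inequality gives $\|X^{1/2}\|_F\leq2mM\|Y^{1/2}\|_F$, which proves \eqref{LZ}. By passing to $B-\varepsilon I$ and letting $\varepsilon\to0$, we can drop the assumption that $B$ is Hurwitz.

In an Auerbach basis of $V$ we have $\max_i|v_i|\leq|v|\leq\sum_i|v_i|$. The Euclidean norm $|v|_2^2=m\sum_i|v_i|^2$ therefore satisfies $|v|\leq|v|_2\leq m|v|$. Now apply \eqref{LZ} in this norm with $M=m$.
\end{proof}

\section{Spectral decomposition of behaviors}
\label{sec:dec}

Throughout this section $\K=\C$, $\ell=1$, $L\coloneqq3n$, and $\Bf$ is a behavior for which there are $k\in\N_0$ and $\mu\geq1$ with
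\begin{align}
\label{growth}
\|S_tx\|_0\leq\mu e^{\mu t}\|x\|_k,\qquad x\in\Bf,\ t\geq0.
\end{align}
The letter $C$ denotes constants which depend only on $n$, $k$ and $\mu$.

By \eqref{growth} and the Sobolev inequality, all derivatives of $x\in\Bf$ are $O(e^{\mu t})$. Put $(W_sx)(t)\coloneqq\int_0^te^{s(t-\tau)}x(\tau)\dd\tau$. For $\re s>\mu$ the following integral converges in $C^\infty$, and thus
\begin{align}
\label{resolvent}
e_s\hat x(s)-W_sx=\int_0^\infty e^{-s\tau}S_\tau x\dd\tau\in\Bf .
\end{align}
Note that $s\mapsto e_s$ and $s\mapsto W_sx$ are entire as functions with values in $C^\infty$. Although no equation for $\Bf$ is given, \eqref{growth} yields a characteristic function.

\begin{lem}
\label{lem:char}
There is an entire function $d$ such that $d\hat x$ extends to an entire function for every $x\in\Bf$ and
\[
|d(s)|\leq C(1+|s|)^{kn}e^{Ls_-},\qquad|d(s)\hat x(s)|\leq C(1+|s|)^{kn}e^{Ls_-}\|x\|_k .
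\]
Moreover, with $\mu_1\coloneqq\mu e^{2\mu}$, we have $|d(s)|\geq2^{-n}$ if $\re s\geq0$ and $\mu_1(1+|s|)^ke^{-\re s}\leq\frac12$.
\end{lem}
\begin{proof}
By \eqref{growth}, the map $x|_{(0,1)}\mapsto x|_{(2,3)}$, $x\in\Bf$, is well defined and extends to an operator $\Pi\colon H^k(0,1)\to L^2(2,3)$ of norm at most $\mu_1$. For $y\in C^\infty$ and $v\in\C^n$ define
\[
\Lambda_sy\coloneqq\int_2^3e^{-st}\big(y-\Pi(y|_{(0,1)})\big)(t)\dd t,\qquad\Theta(s)v\coloneqq\Lambda_s(e_sv).
\]
Since $\Lambda_s$ vanishes on $\Bf$, \eqref{resolvent} gives $\Theta(s)\hat x(s)=\Lambda_sW_sx$ for $\re s>\mu$. Both $\Theta(s)$ and $\Lambda_sW_sx$ are entire in $s$. We have
\[
\|e_s\|_k\leq(1+|s|)^ke^{s_+},\qquad\|e_{-s}\|_{L^2(2,3)}\leq e^{3s_--2s_+},
\]
and $(W_sx)'=sW_sx+x$ implies $\|W_sx\|_k\leq C(1+|s|)^ke^{s_+}\|x\|_k$. Furthermore, $|e^{-st}(W_sx)(t)|\leq Ce^{3s_-}\|x\|_k$ for $t\leq3$. Hence
\[
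\|\Theta(s)-I\|\leq\mu_1(1+|s|)^ke^{3s_--s_+},\qquad|\Lambda_sW_sx|\leq C(1+|s|)^ke^{3s_-}\|x\|_k .
\]
All claims follow with $d\coloneqq\det\Theta$, because $d(s)\hat x(s)=\adj\Theta(s)\,\Lambda_sW_sx$.
\end{proof}

In particular, $\hat x$ extends meromorphically to $\C$. We group its poles by means of rectangles whose size is given by
\[
\rho_j\coloneqq\begin{cases}1,&k=0,\\ \log(3+|j|),&k\geq1,\end{cases}\qquad t_0\coloneqq0,\quad t_{j+1}\coloneqq t_j+\rho_j,\qquad j\in\Z.
\]
Then $1\leq\rho_j\leq2\rho_{j\pm1}$ and $|j|\leq|t_j|\leq|j|\rho_j$. We identify $\C$ with $\R^2$.

\begin{lem}
\label{lem:rect}
There are $b\geq\mu+1$, depending only on $k$ and $\mu$, and rectangles
\[
\Omega_j=[-a_j,b]\times[\omega_j,\omega_{j+1}],\qquad a_j\in[\rho_j,2\rho_j],\quad\omega_j\in[t_j,t_j+\rho_j/2],
\]
such that $d$ has at most $C\rho_j$ zeros in $\Omega_j$ and, with $\Gamma_j\coloneqq\partial\Omega_j$,
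\begin{align}
\label{onGamma}
|\hat x(s)|\leq e^{C\rho_j}\|x\|_k,\qquad s\in\Gamma_j,\ x\in\Bf.
\end{align}
If $k=0$, then also $|d|\geq1/C$ on each $\Gamma_j$.
\end{lem}
\begin{proof}
Choose $b\geq\max\{\mu+1,2k\}$ with $\mu_1b^ke^{2k-b}\leq\frac12$, and put $z_j\coloneqq b\rho_j+it_j$. Since $(1+|z_j|)^k\leq b^ke^{2k\rho_j}$, Lemma~\ref{lem:char} gives $|d(z_j)|\geq2^{-n}$. The disc of radius $r_j\coloneqq(b+6)\rho_j$ around $z_j$ contains
\[
\Omega_j'\coloneqq[-4\rho_j,b]\times[t_j,t_j+2\rho_j].
\]
On the concentric disc of radius $2er_j$ we have $(1+|s|)^{kn}e^{Ls_-}\leq e^{C\rho_j}$. By (F1), $d$ has at most $C\rho_j$ zeros in $\Omega_j'$, and $|d|\geq e^{-C\rho_j}$ on $\Omega_j'$ outside discs whose radii sum to at most $\rho_j/8$. The projections of these discs onto either axis have measure at most $\rho_j/4$. So we can choose $\omega_j$ and $a_j$ in the stated intervals such that the lines $\im s=\omega_j$ and $\re s=-a_j$ miss them.

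Now $\Omega_j\subseteq\Omega_j'$, and the upper side of $\Omega_j$ lies in $\Omega_{j+1}'$. Therefore $|d|\geq e^{-C\rho_j}$ on the lower, left and upper sides of $\Omega_j$, and Lemma~\ref{lem:char} yields \eqref{onGamma} there. On the right side \eqref{onGamma} follows from \eqref{growth}, as $b\geq\mu+1$. If $k=0$, then $|d|\geq2^{-n}$ for $\re s\geq b$ by Lemma~\ref{lem:char}.
\end{proof}

We define
\[
P_jx\coloneqq\frac1{2\pi i}\oint_{\Gamma_j}e_s\hat x(s)\dd s,\qquad V_j\coloneqq P_j\Bf .
\]

\begin{lem}
\label{lem:dec}
The following holds.
\begin{itemize}
\item[\rm(a)] $P_j$ is a projection of $\Bf$ onto $V_j\subseteq\Bf$, it commutes with all $S_t$, and $\dim V_j\leq C\rho_j$.
\item[\rm(b)] For $x\in\Bf$ the series $\sum_jP_jx$ converges locally uniformly. The remainder $r_x\coloneqq x-\sum_jP_jx$ satisfies $r_{S_tx}=S_tr_x$.
\item[\rm(c)] There is $p\in\N$ such that, for all $x\in\Bf$, $j\in\Z$ and $t\geq0$,
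\[
\|P_jx\|_k\leq C\jb^{-3}\|x\|_p,\qquad|r_x(t)|\leq Ce^{-t}\|x\|_p .
\]
\end{itemize}
\end{lem}
\begin{proof}
A continuous functional on $C^\infty$ which vanishes on $\Bf$ annihilates the left-hand side of \eqref{resolvent} for $\re s>\mu$. By analytic continuation it does so wherever $\hat x$ is holomorphic. Since $W_sx$ is entire, integration over $\Gamma_j$ and the Hahn--Banach theorem show that $P_jx\in\Bf$. Evaluating \eqref{resolvent} at $t$ gives $\widehat{S_tx}(s)=e^{st}\hat x(s)-(W_sx)(t)$, so $P_jS_t=S_tP_j$.

Let $q_j$ be the monic polynomial whose roots are the zeros of $d$ in $\Omega_j$, with multiplicities. Then $q_j\hat x$ has no poles in $\Omega_j$. Hence $q_j(D)P_jx=0$ and $\dim V_j\leq n\deg q_j\leq C\rho_j$. Each $y\in V_j$ is an exponential polynomial with exponents in the interior of $\Omega_j$, and Laplace inversion gives $P_jy=y$. This proves (a).

Next, put $\beta\coloneqq b+1$. For an integer $\nu\geq2$ let
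\[
z\coloneqq(\beta-D)^\nu x\in\Bf,\qquad f(s)\coloneqq(\beta-s)^{-\nu}\hat z(s).
\]
The function $\hat x-f$ is rational and has no pole other than $\beta$, so $\hat x$ can be replaced by $f$ in the definition of $P_jx$. On $\Gamma_j$ we have $\jb/C\leq|\beta-s|\leq C\jb^2$, and $\Gamma_j$ has length at most $C\jb$. By \eqref{onGamma}, applied to $z$, we can fix $\nu$, depending only on $n$, $k$ and $\mu$, such that with $p\coloneqq k+\nu$
\begin{align}
\label{fdecay}
\int_{\Gamma_j}(1+|s|)^k|f(s)|\,|{\rm d}s|\leq C\jb^{-3}\|x\|_p .
\end{align}
This gives (b) and the first estimate in (c). Fubini's theorem and $\nu$ integrations by parts show that
\[
\frac1{2\pi i}\int_{\re s=b}e^{st}f(s)\dd s=\int_0^\infty\frac{\tau^{\nu-1}e^{-\beta\tau}}{(\nu-1)!}z(t+\tau)\dd\tau=x(t).
\]
Let $\Gamma$ be the left boundary of $\bigcup_j\Omega_j$, oriented upwards. It is contained in $\bigcup_j\Gamma_j$ and in the half-plane $\re s\leq-1$. In $\sum_{|j|\leq N}P_jx$ the common parts of adjacent contours cancel, and by \eqref{fdecay} the contributions of the top and bottom sides tend to zero as $N\to\infty$. Thus $r_x(t)=\frac1{2\pi i}\int_\Gamma e^{st}f(s)\dd s$, and \eqref{fdecay} yields the second estimate.
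\end{proof}

For $k=0$ no derivatives are lost in this decomposition.

\begin{lem}
\label{lem:bessel}
Suppose that \eqref{growth} holds with $k=0$, and let $x\in\Bf$.
\begin{itemize}
\item[\rm(a)] Every continuous nonnegative form $\Gc$ on $\Bf$ satisfies
\[
\sum_j\Gc[P_jx]\leq C\int_0^L\Gc[S_\tau x]\dd\tau .
\]
\item[\rm(b)] $\|\sum_jP_jx\|_0^2\leq C\sum_j\|P_jx\|_0^2$.
\item[\rm(c)] $\int_0^\infty|r_x(t)|^2\dd t\leq C\|x\|_0^2$.
\end{itemize}
\end{lem}
\begin{proof}
Here $\Omega_j\subseteq[-2,b]\times[j,j+2]$. Let $g\in L^2(-L,L)$ and $F(s)=\int_{-L}^Le^{-st}g(t)\dd t$. The mean value inequality bounds $\max_{\Omega_j}|F|^2$ by the area integral of $|F|^2$ over $[-3,b+1]\times[j-1,j+3]$. Plancherel's theorem on vertical lines then gives
\begin{align}
\label{PP}
\sum_j\max_{\Omega_j}|F|^2\leq C\|g\|_{L^2}^2 .
\end{align}
Pairing with functions in $L^2(0,1)$, we deduce for bounded measurable $\psi_j\colon\Gamma_j\to\C^n$ that
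\begin{align}
\label{PPdual}
\Big\|\sum_{|j|\leq N}\int_{\Gamma_j}e_s\psi_j(s)\dd s\Big\|_0^2\leq C\sum_{|j|\leq N}\sup_{\Gamma_j}|\psi_j|^2 .
\end{align}

We extend functions on $[0,\infty)$ by zero. By Lemma~\ref{lem:char} and (F2), $d=\hat\kappa$ for a distribution $\kappa$ supported in $[0,L]$, and $\kappa*x$ is supported in $[0,L]$ as well. Since $|d|\leq C$ on $i\R$, convolution with $\kappa$ has norm at most $C$ on $L^2(\R)$.

Let $\varphi$ be a continuous linear functional on $C^\infty$ and put $u(\tau)\coloneqq\varphi(S_\tau x)$ for $\tau\geq0$. For $t>L$, Fubini's theorem for distributions gives
\[
(\kappa*u)(t)=\varphi\big((\kappa*x)(t+\cdot)\big)=0 .
\]
Thus $g\coloneqq\kappa*u$ is supported in $[0,L]$. For each $T>0$ it agrees with $\kappa*(u1_{[0,T]})$ on $(-\infty,T)$. Hence $g\in L^2$ and $\|g\|_{L^2}\leq C\|u\|_{L^2(0,L)}$. By \eqref{resolvent} and analytic continuation,
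\[
\varphi\big(e_s\hat x(s)-W_sx\big)=\hat u(s)=\hat g(s)/d(s).
\]
As $|d|\geq1/C$ on $\Gamma_j$, we obtain from \eqref{PP}
\begin{align}
\label{scalar}
\sum_j\max_{s\in\Gamma_j}\big|\varphi\big(e_s\hat x(s)-W_sx\big)\big|^2\leq C\int_0^L|\varphi(S_\tau x)|^2\dd\tau .
\end{align}
In particular, $\sum_j|\varphi(P_jx)|^2$ is bounded by a constant times the right-hand side. An orthonormal basis of the separable Hilbert space defined by $\Gc$ gives $\Gc[y]=\sum_m|\varphi_m(y)|^2$ with continuous functionals $\varphi_m$ on $\Bf$. These extend to $C^\infty$, and summation over $m$ proves (a).

Taking for $\varphi$ the evaluations of the components at $0$, we get from \eqref{scalar} and \eqref{growth}
\begin{align}
\label{hatx}
\sum_j\max_{\Gamma_j}|\hat x|^2\leq C\|x\|_0^2 .
\end{align}
For $y_j\coloneqq P_jx$ we have $y_j=P_jy_j$, and $\max_{\Gamma_j}|\hat y_j|\leq C\|y_j\|_0$ by \eqref{onGamma}. So (b) follows from \eqref{PPdual} with $\psi_j=\hat y_j$.

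Finally, $x=\frac1{2\pi i}\int_{\re s=b}e_s\hat x(s)\dd s$ in $L^2_{\rm loc}$ by Plancherel's theorem, and $\max_{\Gamma_j}|\hat x|\to0$ by \eqref{hatx}. Cancelling contours as in Lemma~\ref{lem:dec} gives $r_x=\frac1{2\pi i}\int_\Gamma e_s\hat x(s)\dd s$ in $L^2_{\rm loc}$. For $m\in\N_0$ we apply \eqref{PPdual} to the function $e^{ms}\hat x(s)$ on $\Gamma$, where $|e^{ms}|\leq e^{-m}$. With \eqref{hatx} this yields $\|S_mr_x\|_0\leq Ce^{-m}\|x\|_0$, and (c) follows.
\end{proof}

\section{Stable behaviors as dH systems}
\label{sec:main}

We can now characterize stability by a Lyapunov inequality.

\begin{thm}
\label{thm:main}
For a behavior $\Bf\subseteq C^\infty([0,\infty),\K^n)$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Bf$ is stable.
\item[\rm(b)] There are $\ell>0$, $k\in\N_0$, $C>0$ and a form $\Hc$ on $\Bf$ such that
\begin{align}
\label{lyap}
\|x\|_0^2\leq\Hc[x]\leq C\|x\|_k^2,\qquad\Hc(x',x)+\Hc(x,x')\leq0,\qquad x\in\Bf .
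\end{align}
\end{itemize}
\end{thm}
\begin{proof}
A continuous form $\Hc$ satisfies $\ddt\Hc[S_tx]=2\re\Hc(S_tx',S_tx)$. Hence the last inequality in \eqref{lyap} holds on $\Bf$ if and only if $t\mapsto\Hc[S_tx]$ is nonincreasing for each $x\in\Bf$. If (b) holds, then $\|S_tx\|_1^2\leq\Hc[x]+\Hc[x']$ for all $t\geq0$, and $x$ is bounded by the Sobolev inequality.

Now assume (a). The continuous seminorms $x\mapsto|x(t)|$, $t\geq0$, are pointwise bounded on the Fr\'echet space $\Bf$. By the Banach--Steinhaus theorem and the Sobolev inequality, there are $\ell$, $k$ and $M$ with
\begin{align}
\label{uniform}
\sup_{t\geq0}\|S_tx\|_0\leq M\|x\|_k,\qquad x\in\Bf .
\end{align}
After rescaling time we have $\ell=1$, and Section~\ref{sec:dec} applies. The shifts are contractions on $V_j$ for the norm $\sup_{t\geq0}\|S_ty\|_0$. Lemma~\ref{lem:finite} thus provides forms $h_j$ on $V_j$ which do not increase under shifts and satisfy
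\begin{align}
\label{hj}
\|y\|_0^2\leq h_j[y]\leq4(\dim V_j)^6\sup_{t\geq0}\|S_ty\|_0^2,\qquad y\in V_j .
\end{align}
Define
\[
\Hc_0[x]\coloneqq\sum_{j\in\Z}\jb^2h_j[P_jx]+\int_0^\infty|r_x(t)|^2\dd t .
\]
By \eqref{uniform}, \eqref{hj} and Lemma~\ref{lem:dec},
\[
\Hc_0[x]\leq C\Big(1+\sum_j\rho_j^6\jb^{-4}\Big)\|x\|_p^2 ,
\]
and the series converges. Since $P_jS_t=S_tP_j$ and $r_{S_tx}=S_tr_x$, no term of $\Hc_0$ increases under shifts. The Cauchy--Schwarz inequality gives
\[
\|x\|_0\leq\sum_j\|P_jx\|_0+\|r_x\|_0\leq C\,\Hc_0[x]^{1/2}.
\]
So a multiple of $\Hc_0$ satisfies \eqref{lyap}, with $p$ in place of $k$.
\end{proof}

Let $\ell$, $k$ and $\Hc$ be as in \eqref{lyap}. The \emph{system space} is
\[
\Vc\coloneqq\{x|_{[0,\ell]}~|~x\in\Bf\},
\]
and $\Xc$ denotes its closure in $H^k(0,\ell)$. If $x|_{[0,\ell]}=0$, then $\|S_tx\|_0^2\leq\Hc[x]=0$ for all $t$, so $x=0$. We may therefore regard $\Hc$ as a form on $\Vc$. For a dense subspace $\Wc\subseteq\Xc$, let $\Wc^*$ be the space of conjugate-linear functionals on $\Wc$. The inner product embeds $\Xc$ into $\Wc^*$. The coefficients below are obtained by the same splitting as in \cite[Prop.~3.4]{GH21}.

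\begin{prop}
\label{prop:dH}
Let $\Bf$ be stable, with $\Vc$ and $\Xc$ as above. There is a bounded self-adjoint operator $Q$ on $\Xc$ with $\langle Q\xi,\xi\rangle\geq\|\xi\|_0^2$, and there are linear maps $J,R\colon\Wc\to\Wc^*$ on $\Wc\coloneqq Q\Vc$ with
\[
\langle Jv,w\rangle=-\overline{\langle Jw,v\rangle},\qquad\langle Rv,w\rangle=\overline{\langle Rw,v\rangle},\qquad\langle Rv,v\rangle\geq0,
\]
such that the following holds. A function $\xi\colon[0,\infty)\to\Vc$ which is differentiable in $\Xc$ solves \eqref{dH} if and only if there is $x\in\Bf$ with $\xi(t)=(S_tx)|_{[0,\ell]}$ for all $t\geq0$.
\end{prop}
\begin{proof}
By \eqref{lyap}, $\Hc(\xi,\eta)=\langle Q\xi,\eta\rangle$ for a bounded self-adjoint $Q$ with the stated lower bound. As $Q$ is injective, $\Wc$ is dense in $\Xc$. For $\xi,\eta\in\Vc$ define
\begin{align*}
\langle JQ\xi,Q\eta\rangle&\coloneqq\tfrac12\big(\Hc(\xi',\eta)-\Hc(\xi,\eta')\big),\\
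\langle RQ\xi,Q\eta\rangle&\coloneqq-\tfrac12\big(\Hc(\xi',\eta)+\Hc(\xi,\eta')\big).
\end{align*}
The symmetries are clear, and $R\geq0$ by \eqref{lyap}. Moreover,
\[
\langle(J-R)Q\xi,Q\eta\rangle=\Hc(\xi',\eta)=\langle\xi',Q\eta\rangle,
\]
that is, $(J-R)Q\xi=\xi'$. Thus the histories of each $x\in\Bf$ solve \eqref{dH}, and every initial value in $\Vc$ occurs in this way. The difference $\zeta$ of two solutions satisfies $\ddt\Hc[\zeta]=-2\langle RQ\zeta,Q\zeta\rangle\leq0$, so solutions are determined by their initial values.
\end{proof}

\begin{rem}
For a stable DAE $\ddt Ex=Ax$, the Kronecker form shows that $x\mapsto Ex(0)$ is injective on $\Bf$. Write $\Hc[x]=x(0)^TE^TXEx(0)$, where $X$ is symmetric and vanishes on the orthogonal complement of the range of this map. Then \eqref{lyap} says that $E^TXE>0$ and $A^TXE+E^TXA\leq0$ on $\{x(0)~|~x\in\Bf\}$. This is the Lyapunov inequality of \cite[Prop.~3.2]{GH21}.
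\end{rem}

The proof of Theorem~\ref{thm:main} may need more derivatives in \eqref{lyap} than in \eqref{uniform}. With finite memory this loss disappears, and a single Hamiltonian is optimal in all norms at once.

\begin{thm}
\label{thm:least}
Let $\Bf\subseteq C^\infty([0,\infty),\K^n)$ be a stable behavior which has finite memory with constant $\mu$ for the window length $\ell$. Then there is a form $\Hc$ which satisfies \eqref{lyap} for this window and some $k$, and a constant $C_0$ depending only on $n$ and $\mu$, such that the following holds.
\begin{itemize}
\item[\rm(a)] If $\Gc$ is a continuous form on $\Bf$ with $\|x\|_0^2\leq\Gc[x]$ and $\Gc[S_tx]\leq\Gc[x]$ for all $x$ and $t$, then $\Hc[x]\leq C_0\Gc[x]$ on $\Bf$.
\item[\rm(b)] If \eqref{uniform} holds for some $k\in\N_0$ and $M$, then $\Hc[x]\leq C_0M^2\|x\|_k^2$ on $\Bf$.
\end{itemize}
\end{thm}
\begin{proof}
We show that $\Hc$ can be chosen such that
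\begin{align}
\label{least}
\Hc[x]\leq C\sup_{0\leq\tau\leq3n\ell}\Gc[S_\tau x]
\end{align}
for every continuous form $\Gc$ satisfying $\sup_{t\geq0}\|S_ty\|_0^2\leq\Gc[y]$ on $\Bf$, with $C$ depending only on $n$ and $\mu$. This claim is invariant under rescaling of time, so let $\ell=1$. By \eqref{memory}, \eqref{growth} holds with $k=0$ and $2\mu$ in place of $\mu$. In particular, $\dim V_j\leq C$. With $h_j$ from \eqref{hj}, put
\[
\Hc_0[x]\coloneqq\sum_{j\in\Z}h_j[P_jx]+\int_0^\infty|r_x(t)|^2\dd t .
\]
As before, $\Hc_0$ does not increase under shifts. Lemma~\ref{lem:bessel}~(b) gives $\|x\|_0^2\leq C\Hc_0[x]$. By \eqref{hj} we have $h_j[y]\leq C\Gc[y]$ on $V_j$, so Lemma~\ref{lem:bessel}~(a) and (c) yield
\[
\Hc_0[x]\leq C\int_0^L\Gc[S_\tau x]\dd\tau+C\|x\|_0^2 .
\]
Since $\|x\|_0^2\leq\Gc[x]$, a multiple $\Hc$ of $\Hc_0$ satisfies $\|x\|_0^2\leq\Hc[x]$ and \eqref{least}.

Part (a) is immediate from \eqref{least}. For (b), take $\Gc[x]=M^2\|x\|_k^2$ and use \eqref{memory}. Finally, stability gives \eqref{uniform} for some window, and by \eqref{memory} also for the given one. Hence (b) provides the upper bound in \eqref{lyap}.
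\end{proof}

Conversely, \eqref{lyap} implies \eqref{uniform} with the same $k$ and $M^2=C$. So the order $k$ in (b) is optimal, and so is the factor $M^2$ up to $C_0$. If \eqref{uniform} holds with $k=0$, then finite memory is automatic, $\Xc$ is a subspace of $L^2(0,\ell)$, and we can achieve $I\leq Q\leq C(n,M)I$ in Proposition~\ref{prop:dH}.

\begin{rem}
There are stable behaviors which have finite memory for no window, so Theorem~\ref{thm:main} does not follow from Theorem~\ref{thm:least}. Let $U_m$ be the span of the functions $e^{i(\sigma_m+l/m)t}$, $0\leq l\leq m$. Choose $\sigma_1,\sigma_2,\ldots$ successively so large that $\sup|y|\leq2^{-m}\|y\|_{H^1(0,1)}$ on $U_m$, and that the angle in $H^1(0,1)$ between $U_m$ and $U_1+\dots+U_{m-1}$ has cosine at most $2^{-m}$. This is possible by finite dimensionality and the Riemann--Lebesgue lemma. Then $\sup|x|\leq C\|x\|_{H^1(0,1)}$ on $\sum_mU_m$, so the closure of this space is a stable behavior. It contains functions $x_m$ with $|x_m(t)|=|e^{it/m}-1|^m$, and $\|S_\ell x_m\|_0/\|x_m\|_0\to\infty$ for every $\ell>0$.
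\end{rem}

\section{Delay DAEs and observable semigroups}
\label{sec:app}

Theorem~\ref{thm:main} and Proposition~\ref{prop:dH} apply directly to the behavior of smooth solutions of \eqref{ddae} on $[0,\infty)$. The next result shows that Theorem~\ref{thm:least} applies as well, with no condition on the index or on the delays.

\begin{prop}
\label{prop:ddae}
If \eqref{ddae} is stable, then its behavior has finite memory for every window length $\ell>nh$.
\end{prop}
\begin{proof}
Let $\Delta(s)\coloneqq\sum_i(sE_i-A_i)e^{-s\tau_i}$. If $\Delta(s)v=0$, then $e_sv$ is a solution. So $\det\Delta$ has no zeros with $\re s>0$. Write
\[
\det\Delta(s)=e^{-s\theta}\sum_{j=0}^Np_j(s)e^{-s\vartheta_j},\qquad0=\vartheta_0<\dots<\vartheta_N\leq nh,
\]
with $\theta\geq0$ and nonzero polynomials $p_j$.

We first recall why $\deg p_j\leq\deg p_0$ for all $j$, cf.\ \cite[Ch.~12]{BC63}. Otherwise $\gamma\coloneqq\max_{j\geq1}(\deg p_j-\deg p_0)/\vartheta_j$ is positive. Put $s=iy+\gamma\log y+w$. Along a sequence $y\to\infty$, the functions $e^{s\theta}\det\Delta(s)/p_0(iy)$ converge locally uniformly in $w$ to $1+\sum_{j\geq1}c_je^{-w\vartheta_j}$, where not all $c_j$ vanish. By Hadamard's theorem this limit has a zero. Hurwitz's theorem then gives zeros of $\det\Delta$ with $\re s\to\infty$, a contradiction.

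Applying the adjugate of $\Delta(D)$ to \eqref{ddae} shows that each solution satisfies
\[
p_0(D)x(t)=-\sum_{j=1}^Np_j(D)x(t-\vartheta_j),\qquad t\geq nh .
\]
We have $p_j/p_0=b_j+\hat g_j$ with constants $b_j$ and exponential polynomials $g_j$. For $t\geq nh$ put
\[
y(t)\coloneqq-\sum_{j=1}^N\Big(b_jx(t-\vartheta_j)+\int_{nh}^tg_j(t-\tau)x(\tau-\vartheta_j)\dd\tau\Big).
\]
Then $p_0(D)(x-y)=0$ on $(nh,\infty)$. With $\delta\coloneqq\vartheta_1$, or $\delta\coloneqq1$ if $N=0$, we have $\|y\|_{L^2(nh,\ell+\delta)}\leq C\|x\|_0$. On the finite-dimensional space $\ker p_0(D)$ the norms of $L^2(nh,\ell)$ and $L^2(nh,\ell+\delta)$ are equivalent. Hence $\|x\|_{L^2(0,\ell+\delta)}\leq C\|x\|_0$, with $C$ independent of $x$. Applying this finitely many times to shifts of $x$ proves the claim.
\end{proof}

The following example shows that $k=0$ cannot always be achieved. It also shows that the eigenvalue criterion of \cite[Prop.~3.2]{GH21}, unlike the Lyapunov criterion, does not carry over to \eqref{ddae}. For irrational $\tau\in(0,1)$ consider
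\[
x_1(t)=x_1(t-1),\qquad x_2(t)+x_2(t-\tau)=x_1(t),\qquad t\geq1 .
\]
All zeros of $\det\Delta(s)=(1-e^{-s})(1+e^{-s\tau})$ are simple and imaginary. Put $\varepsilon_j\coloneqq|1+e^{-2\pi ij\tau}|$, and let $\nu_j$ be an odd multiple of $\pi/\tau$ nearest to $2\pi j$. Then $|2\pi j-\nu_j|\leq\pi\varepsilon_j/(2\tau)$. The solution
\[
x_1(t)=e^{2\pi ijt},\qquad x_2(t)=\frac{e^{2\pi ijt}-e^{i\nu_jt}}{1+e^{-2\pi ij\tau}}
\]
therefore satisfies $\|x\|_k\leq C\jb^k$ and $\sup_t\|S_tx\|_0\geq\sqrt\ell/\varepsilon_j$, where $C$ is independent of $j$. So \eqref{lyap} forces $\varepsilon_j\geq c\jb^{-k}$ for some $c>0$. This excludes $k=0$, because $\inf_j\varepsilon_j=0$. For $\tau=\sum_{m\geq1}2^{-m!}$ it excludes every $k$, as one sees from $j=2^{m!-1}$, and the system is unstable.

For $\tau=1/\sqrt2$, on the other hand, $\varepsilon_j\geq c/\jb$ and the system is stable. Indeed, $x_1=\sum_jc_je^{2\pi ijt}$ with rapidly decreasing $c_j$. Thus $\sum_jc_je^{2\pi ijt}/(1+e^{-2\pi ij\tau})$ is bounded, and it differs from $x_2$ by an eventually periodic function.

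Our last result concerns semigroups. Admissibility and exact observability in infinite time are known to imply similarity to a contraction semigroup, see e.g.\ \cite[Prop.~5.1]{HO12}. For bounded semigroups with finitely many outputs, finite time is enough.

\begin{corollary}
\label{cor:semigroup}
Let $A$ generate a bounded $C_0$-semigroup $T$ on a Hilbert space $X$. Suppose that $\mathcal{C}\colon\dom A\to\K^n$ is bounded in the graph norm and that, for some $\ell,c_1,c_2>0$,
\[
c_1\|v\|^2\leq\int_0^\ell|\mathcal{C}T(t)v|^2\dd t\leq c_2\|v\|^2,\qquad v\in\dom A .
\]
Then $T$ is contractive for an equivalent Hilbert norm on $X$.
\end{corollary}
\begin{proof}
Let $X_\infty\coloneqq\bigcap_p\dom A^p$ and $\Bf\coloneqq\{\mathcal{C}T(\cdot)v~|~v\in X_\infty\}$. This is a shift-invariant subspace of $C^\infty$. If $\mathcal{C}T(\cdot)v_m$ converges in $C^\infty$, then $(A^pv_m)_m$ is a Cauchy sequence for each $p$. Hence $v_m$ converges in $X_\infty$, and $\Bf$ is closed. Since $T$ is bounded, \eqref{uniform} holds with $k=0$. Applied to $x$ and $x'$, this shows that $\Bf$ is stable, and $\Bf$ clearly has finite memory. By Theorem~\ref{thm:least}~(b), $v\mapsto\Hc[\mathcal{C}T(\cdot)v]$ is equivalent to $\|v\|^2$ on $X_\infty$ and does not increase along $T$. It extends to $X$ by density.
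\end{proof}

\begin{rem}
The output space has to be finite-dimensional. As in \cite{LeM00}, take a conditional Schauder basis of a Hilbert space, and let $A$ be diagonal in this basis with eigenvalues $-2^{-j}$. Summation by parts shows that $A$ and its semigroup are bounded, so the estimate in Corollary~\ref{cor:semigroup} holds with $\mathcal{C}=I$. If the semigroup were similar to a contraction semigroup, von Neumann's inequality and Carleson's interpolation theorem would make the basis unconditional.
\end{rem}

\section{Conclusion}

Theorem~\ref{thm:main} and Proposition~\ref{prop:dH} show that every stable closed shift-invariant behavior in finitely many smooth variables is a dH system on its system space. The Hamiltonian is a quadratic form in a finite history and is in general nonlocal, and $J$ and $R$ are defined weakly. For behaviors with finite memory, which include all stable delay DAEs \eqref{ddae}, Theorem~\ref{thm:least} gives a Hamiltonian which is minimal up to a constant. Without finite memory we have not determined the least Sobolev order in \eqref{lyap}. Systems with inputs, and hence the results of \cite{GH21} on stabilizable systems, were not considered here.

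\end{document}
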